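# Causal Inference Under Threshold Manipulation with Arbitrary Frictions: Nonparametric Identification and Optimal Rates

Claude

*Autonomous unpublished manuscript*

## Abstract

A reward tied to a spending threshold leads some customers to spend more in order to reach it. The firm wants to know how many do so and how much they add. Classical bunching analysis reads both answers from a point mass at the threshold and an empty interval beside it, but imperfect control over spending erases both features. We show that this friction does not have to be modeled. In the standard notch model with an additive friction, the spending distributions with and without the threshold identify the largest individual response. The friction may be biased, skewed and unbounded. Under a further condition, which holds when the density of planned spending declines above the threshold, they also identify the share of bunchers, the distribution of their treatment effects and the friction itself. A two-step estimator attains the minimax rate, which is the same as if the friction were known. If an unknown share of customers ignores the reward, identification can fail in one population. Two subgroups with a common friction restore both identification and the rate.

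## 1 Introduction

The value of a threshold promotion depends on how many customers it moves and how far. In the classical notch model, customers within a distance $d$ of the threshold move exactly onto it and leave an empty interval of length $d$. That interval identifies $d$, and in tax applications $d$ determines the elasticity (Kleven and Waseem 2013; Blomquist et al. 2021; Bertanha, McCallum, and Seegert 2023).

Real data rarely show an empty interval. Bertanha, McCallum, and Seegert (2023) note that their identification theorem for notches requires the absence of frictions, and they leave identification with frictions to future research. Kubota and Sugasawa (2025) meet the same obstacle in marketing, where customers control their spending imperfectly and may be unaware of the reward. Their method, BMTM, first estimates the no-threshold distribution and then fits a mixture with a skew-normal bunching component. Its guarantee assumes that both parametric families are correct. This leaves a basic question open. Once the no-threshold distribution is known, is the effect on bunchers determined by the data, or by the assumed shape of the bunching component?

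We answer this question for additive frictions, leaving that shape free.

1. **Identification.** If the share of attentive customers is known, as in the classical model, then $d$ is identified. Under an explicit further condition, so is the entire model (Theorem 1).
2. **Optimal estimation.** For frictions of finite smoothness, we find the minimax rate for $d$, the bunching share and the average effect on bunchers. Not knowing the friction costs only a constant factor (Theorem 2).
3. **Subgroups.** If the attentive share is unknown, one population may not suffice (Proposition 1). Two subgroups that share a friction and differ in an explicit sense do suffice, at the same rate (Theorems 3 and 4). Pooling subgroups, which Kubota and Sugasawa use to stabilize estimates, therefore also supplies identification.

As in BMTM, the no-threshold distribution must come from somewhere, such as a holdout group or a fit outside the bunching window. Our results concern what can be learned once it is available.

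## 2 Related Work

Bunching estimation goes back to Saez (2010) for kinks and Kleven and Waseem (2013) for notches. The latter allow for nonresponders and measure their share in the region that should be empty, which requires outcomes to be located without noise. Song (2024) identifies bunching models with analytic counterfactuals, and Huang (2026) obtains minimax rates for small kinks with an exactly observed point mass. For diffuse bunching, Anagol et al. (2024) use a parametric model of sparse opportunities. Bertanha, McCallum, and Seegert (2023) report work in progress by Cattaneo, Jansson, Ma, and Slemrod on filtering frictions, which we have not seen. We know of no earlier identification theorem for notches with an additive friction of unrestricted shape.

Deconvolution with unknown noise usually relies on a sample of the noise (Johannes 2009), repeated measurements (Kotlarski 1967), symmetry (Delaigle and Hall 2016), or Gaussian noise combined with a gap in the support (Schwarz and Van Bellegem 2010). We use none of these. Our rate equals the rate for deconvolving a distribution function with known noise (Dattner, Goldenshluger, and Juditsky 2011).

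Three of our tools are classical. Eliminating a common convolution factor is the cross-relation method of blind channel identification (Xu et al. 1995). Lemma 1 uses the Wiener–Hopf splitting argument, and Theorem 1(c) uses the Perron–Frobenius ratio argument. The main new ingredient is a comparison principle specific to notches, inequality (8) below.

## 3 Threshold Manipulation with Arbitrary Frictions

### 3.1 Causal Effects of a Threshold

Let $K$ be the threshold. Without the reward, a customer plans to spend $K-X$, so $X$ is the planned shortfall. Let $Z=1$ if the reward makes the customer close this shortfall. The potential outcomes are

$$Y(0)=K-X-\varepsilon,\qquad Y(1)=K-(1-Z)X-\varepsilon, \tag{1}$$

where the friction $\varepsilon$ is independent of $(X,Z)$. Spending may be measured in logarithms.

A *structure* $(g,q,\nu)$ consists of the density $g$ of $X$, the response curve $q(x)=P(Z=1\mid X=x)$, and the law $\nu$ of $\varepsilon$. Write $\varphi_f(t)=\int e^{itx}f(dx)$ for the Fourier transform of a measure or function. Throughout, we assume:

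- $q$ vanishes outside $(0,L]$ for a known $L$, and is not almost everywhere zero;
- $g$ is continuous, and positive on $[0,L]$;
- $\varphi_\nu$ does not vanish on a whole interval.

The last assumption holds, for example, whenever $|\varepsilon|$ has an exponential moment. It is the only restriction on the friction in our identification theorems.

A *notch structure* has $q=a\mathbf 1_{(0,d]}$. We call $a\in(0,1]$ the attentive share and $d$ the reach. The classical model has $a=1$.

A buncher's treatment effect is $X$. The bunching share and the average effect on bunchers are

$$\rho=P(Z=1),\qquad \Delta=\mathbb E[Y(1)-Y(0)\mid Z=1].$$

### 3.2 Mixture Representation and Identification

Let $P_0,P_1$ be the laws of $K-Y(0)$ and $K-Y(1)$, and put $m=qg$. Then

$$P_0=\nu*g,\qquad P_1=\rho\,\nu+\nu*(g-m).$$

Thus $P_1$ is a mixture of bunching and non-bunching customers, and the bunching component is $\nu$. Define

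$$G(x)=\int_0^xg,\qquad T(x)=\mathbf 1\{x\ge0\}\int_x^\infty m .$$

The function $T/\rho$ is the survival function of the bunchers' effects. Let $D$ be the distribution function of $P_1$ minus that of $P_0$. Then

$$D=\nu*T,\qquad \tau:=\int D=\int T=\rho\Delta . \tag{2}$$

So the total effect $\tau$ is observable. The difficulty is to split it into $\rho$ and $\Delta$.

Two structures are *equivalent* if they give the same $(P_0,P_1)$. Primes always refer to a second structure, and $\partial$ denotes differentiation. For a notch structure, put

$$A(z)=\int_0^d(1-e^{zx})g(x)\,dx,\qquad B(z)=G(d)+\int_{-\infty}^0e^{zx}g(x)\,dx .$$

**Condition (N).** $A$ and $B$ have no common zero with $\operatorname{Re}z>0$.

**Theorem 1.** *Let $(g,q,\nu)$ and $(g',q',\nu')$ be equivalent.*

*(a) If $q\le a\mathbf 1_{(0,d]}\le q'$ for some $a,d$, then $q=q'$ almost everywhere. In particular, among notch structures, $d$ is identified when $a$ is known, and $a$ is identified when $d$ is known.*

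*(b) If $q=q'=a\mathbf 1_{(0,d]}$ and the first structure satisfies (N), then $g=g'$ and $\nu=\nu'$. Hence $\rho$, $\Delta$ and the distribution of effects agree. Condition (N) holds whenever the density of planned spending is nonincreasing above $K$.*

*(c) Suppose that, in the first structure, the density of planned spending is strictly decreasing on $[K-L,\infty)$. If $q\le q'$ or $q\ge q'$, then the two structures coincide.*

Part (c) allows the reach to vary across customers. It identifies any ordered one-parameter family of response curves, such as $q_0(x/d)$ with a known nonincreasing $q_0$.

The idea behind (a) is as follows. Draw one customer from each structure and offer the reward to only one of them. Equivalence forces their total planned shortfall to have the same law whichever one receives the offer. But the total is strictly more likely to be at most $d$ when the offer goes to the more responsive customer. The proof is in Appendix A.3.

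### 3.3 Two-Step Inference

Consider a notch structure satisfying the regularity conditions of Appendix A.1. The friction cancels from the observable ratio

$$\kappa(t)=\frac{\varphi_{P_0}(t)}{\varphi_D(t)}=\frac{\varphi_g(t)}{\varphi_T(t)},\qquad \varphi_D(t)=\frac{\varphi_{P_0}(t)-\varphi_{P_1}(t)}{it}.$$

Define

$$H(x)=\frac1{2\pi}\int\kappa(t)\frac{1-e^{-itx}}{it}\,dt,\qquad \mathcal Hf=H*f-(H*f)(0). \tag{3}$$

Fourier inversion gives the first of the two equations

$$G=\mathcal HT,\qquad T=a\{G(d)-G\}\mathbf 1_{[0,d]}. \tag{4}$$

For fixed $(a,d)$, this is a linear integral equation with an observable kernel.

**First step.** Obtain estimates $\hat P_0,\hat P_1$ from samples of size $n$, and form $\hat\varphi_D$ and $\hat\tau=\hat\varphi_D(0)$. Let $\hat\kappa$ be the plug-in ratio on $[-\lambda,\lambda]$ and zero elsewhere. Define $\hat{\mathcal H}$ from $\hat\kappa$ by (3).

**Second step.** Write $|f|_d=|f(d)|+\int_0^L|f|$. Over the candidates $\theta'=(a',d',g')$ of Appendix A.1, minimize

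$$Q_n(\theta')=\big|G'-\hat{\mathcal H}T'\big|_{d'}+\Big|\int T'-\hat\tau\Big| . \tag{5}$$

This is a convex problem for each $(a',d')$. Let $\hat\theta$ be a measurable minimizer up to $1/n$, chosen arbitrarily if $\hat\varphi_D$ has a zero in $[-\lambda,\lambda]$. Set $\hat\rho=\hat T(0)$ and $\hat\Delta=\int\hat T/\hat\rho$.

### 3.4 Theoretical Analysis

Suppose $g$ has Sobolev smoothness $\alpha>1/2$, and $|\varphi_\nu(t)|$ decays no faster than $|t|^{-\beta}$, where $\beta>1/2$. Put

$$\lambda=n^{1/(2\alpha+2\beta)},\qquad r_n=\lambda^{-\alpha-1/2}=n^{-(2\alpha+1)/(4\alpha+4\beta)}.$$

**Theorem 2.** *Assume the conditions of Appendix A.1, with $a$ known, and let $\mathcal C$ be the class defined there.*

*(a) Uniformly over $\mathcal C$,*

$$|\hat d-d|+|\hat\rho-\rho|+|\hat\Delta-\Delta|+\int\big|\hat T/\hat\rho-T/\rho\big|=O_P(r_n).$$

*(b) Suppose the data are $n$ independent draws from each of $P_0$ and $P_1$, and the constant $M$ defining $\mathcal C$ is large enough. For each $\vartheta\in\{d,\rho,\Delta\}$ there is $c>0$ such that*

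$$\liminf_{n\to\infty}\ \inf_{\tilde\vartheta}\ \sup_{\mathcal C}\ P(|\tilde\vartheta-\vartheta|\ge cr_n)\ge\tfrac14 .$$

*This bound already holds in a subclass with a single, known friction.*

The integral in (a) is the Wasserstein distance between the estimated and true distributions of effects. The proofs are in Appendices A.5–A.7.

Part (a) also applies when $\hat P_0,\hat P_1$ are Bayesian-bootstrap draws (Rubin 1981). By Fubini's theorem, the posterior obtained by passing these draws through (5) then contracts at the rate $r_n$.

Gaussian and skew-normal frictions satisfy only $|\varphi_\nu(t)|\ge M^{-1}e^{-Mt^2}$. For them, (a) holds with $\lambda=\{\log n/(4M)\}^{1/2}$ and $r_n=\lambda^{-\alpha-1/2}$. We do not claim that this logarithmic rate is optimal.

## 4 Heterogeneous Treatment Effects via a Shared Friction

In a promotion, the attentive share is usually unknown. A few customers with a long reach can then imitate many customers with a short one.

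**Proposition 1.** *Let $a,a'\in(0,1]$ and $d,d'\in(0,L]$ satisfy $ad^2=a'd'^2$. There are equivalent notch structures with these parameters and bounded frictions, for which $\Delta=d/2$ and $\Delta'=d'/2$.*

Now divide customers into subgroups $j=1,\dots,J$, for example by the previous month's spending. Subgroup $j$ has its own notch parameters $(a_j,d_j,g_j)$ and its own observable pair $(P_{0j},P_{1j})$. Only the friction law is shared. Let

$$e_j=g_j(d_j)/G_j(d_j)$$

be the density of the bunchers' effects at its upper endpoint.

**Theorem 3.** *Suppose the pairs $(d_j,e_j)$ are not all equal. Then every $a_j$ and $d_j$ is identified. If one subgroup also satisfies (N), then $\nu$ and every $g_j$, $\rho_j$, $\Delta_j$ and distribution of effects are identified.*

The hypothesis holds if two reaches differ. It also holds if $g_2/g_1$ is strictly monotone on $[0,L]$, since then $d_1=d_2$ implies $e_1\ne e_2$. This ordering is natural for subgroups defined by past spending.

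For estimation, sum (5) over subgroups and add

$$\sum_{j<k}\int_{-1}^1\big|\hat\varphi_{D_j}\varphi_{T_k'}-\hat\varphi_{D_k}\varphi_{T_j'}\big|\,dt. \tag{6}$$

This term penalizes disagreement between the frictions implied by different subgroups.

**Theorem 4.** *Let the attentive shares be unknown, and assume the conditions of Appendix A.1 in regime (II) or (III), with sample size $n$ per distribution. Then both parts of Theorem 2 hold for every subgroup. In addition, $|\hat a_j-a_j|=O_P(r_n)$ uniformly over $\mathcal C$.*

## 5 Illustrations

**A closed form.** Suppose $g(x)=ce^{\gamma x}$ for $x\le L$, with $\gamma>0$. For log spending this is a Pareto tail. Let the friction be bounded but otherwise arbitrary.

For very negative $x$, the density of $P_0$ is $C_0e^{\gamma x}$, where $C_0=c\,\mathbb Ee^{-\gamma\varepsilon}$. So $C_0$ and $\gamma$ are observable. By (2),

$$a\,\frac{e^{\gamma d}-1-\gamma d}{\gamma^2}=\frac1{C_0}\int e^{-\gamma x}D(x)\,dx .$$

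The friction has cancelled, and the left side is strictly increasing in $a$ and in $d$. Theorem 1(a) reaches the same identification without the exponential form.

**Negative estimates for high spenders.** BMTM reports the difference between the means, within a window, of the bunching distribution and the no-threshold distribution. This generally differs from $\Delta$, because bunchers are not a random sample of the window.

In model (1), let the friction have mean zero, and let a window centered at $K$ contain the bunchers' outcomes. The first mean is then $K$. If the no-threshold spending density increases across the window, the second mean exceeds $K$. The contrast is therefore negative although every buncher's effect is positive. Negative contrasts for high-spending subgroups, which Kubota and Sugasawa tentatively attribute to anchoring, can thus arise without any customer spending less.

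## 6 Concluding Remarks

Given the no-threshold distribution, the causal effect of a notch can be recovered without a model for the bunching distribution. For frictions of finite smoothness, this can be done at the same rate as with a known friction. Subgroups make it possible to separate inattention from limited reach.

The results require the friction to be additive, independent of plans and unchanged by the reward. Theorems 3 and 4 also require it to be shared across subgroups. The cutoff $\lambda$ depends on $\alpha+\beta$, and we have not examined finite-sample performance. Adaptive tuning, confidence intervals and identification of a completely unrestricted response curve remain open.

## References

Anagol, S.; Davids, A.; Lockwood, B.; and Ramadorai, T. 2024. Diffuse bunching with frictions: Theory and estimation. NBER Working Paper 32597.

Bertanha, M.; McCallum, A.; and Seegert, N. 2023. Better bunching, nicer notching. *Journal of Econometrics*. arXiv:2101.01170.

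Blomquist, S.; Newey, W.; Kumar, A.; and Liang, C.-Y. 2021. On bunching and identification of the taxable income elasticity. *Journal of Political Economy*.

Dattner, I.; Goldenshluger, A.; and Juditsky, A. 2011. On deconvolution of distribution functions. *Annals of Statistics*.

Delaigle, A.; and Hall, P. 2016. Methodology for non-parametric deconvolution when the error distribution is unknown. *JRSS B*.

Huang, K. 2026. Weak identification in bunching designs: Rare events and counterfactual uncertainty. arXiv:2610.40719.

Johannes, J. 2009. Deconvolution with unknown error distribution. *Annals of Statistics*.

Kleven, H.; and Waseem, M. 2013. Using notches to uncover optimization frictions and structural elasticities. *Quarterly Journal of Economics*.

Kotlarski, I. 1967. On characterizing the gamma and the normal distribution. *Pacific Journal of Mathematics*.

Kubota, K.; and Sugasawa, S. 2025. Causal inference under threshold manipulation: Bayesian mixture modeling and heterogeneous treatment effects. arXiv:2509.19814.

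Rubin, D. 1981. The Bayesian bootstrap. *Annals of Statistics*.

Saez, E. 2010. Do taxpayers bunch at kink points? *American Economic Journal: Economic Policy*.

Schwarz, M.; and Van Bellegem, S. 2010. Consistent density deconvolution under partially known error distribution. *Statistics and Probability Letters*.

Song, M. 2024. Identification and inference in general bunching designs. arXiv:2411.03625.

Xu, G.; Liu, H.; Tong, L.; and Kailath, T. 1995. A least-squares approach to blind channel identification. *IEEE Transactions on Signal Processing*.

## Appendix A: Technical Details

### A.1 Regularity conditions

These conditions are needed only for Theorems 2 and 4. Fix $\alpha,\beta>1/2$, $J$, $L$ and $M$. The class $\mathcal C$ consists of $J$-tuples of notch structures with a common friction that satisfy the following.

**(C1)** $a_j\in[1/M,1]$, $d_j\in[1/M,L]$, $g_j\ge1/M$ on $[0,L]$, and $\int(1+t^2)^\alpha|\varphi_{g_j}|^2dt\le M$.

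**(C2)** The fourth moments of $g_j$ and $\nu$ are at most $M$, and $|\varphi_\nu(t)|\ge M^{-1}(1+|t|)^{-\beta}$.

**(C3)** In subgroup 1, $|A(z)|+|B(z)|\ge1/M$ for $\operatorname{Re}z>0$.

**(C4)** A specified one of the following regimes holds:

- (I) $J=1$ and $a$ is known;
- (II) $\max_{j,k}|d_j-d_k|\ge1/M$;
- (III) the $d_j$ are known to be equal, and $\max_{j,k}|e_j-e_k|\ge1/M$.

A *candidate* is any $\theta'=(a_j',d_j',g_j')_j$ satisfying (C1), with $a'=a$ in regime (I) and a common $d'$ in regime (III). The real functions $g_j'$ need not be densities, and only their restrictions to $[0,L]$ are used. These restrictions form a compact subset of $C[0,L]$.

**(C5)** The first-step estimates are random probability measures. In each subgroup, the errors $\zeta_0=\varphi_{\hat P_0}-\varphi_{P_0}$ and $\zeta_1=\varphi_{\hat P_1}-\varphi_{P_1}$ satisfy, uniformly over $\mathcal C$ and $t$,

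$$\mathbb E|\partial^k\zeta_0(t)|^2+\mathbb E|\partial^k\zeta_1(t)|^2\le \frac Cn\quad(k=0,1,2),\qquad \mathbb E\Big|\int f\zeta_0\Big|^2\le\frac Cn\|f\|_2^2$$

for all bounded, compactly supported $f$.

Empirical distributions satisfy (C5). The first bound follows from the fourth moments. The second follows from Plancherel's theorem, because $P_0$ has a uniformly bounded density $p_0$.

Bayesian-bootstrap draws satisfy it too, since the conditional variance of a weighted mean is at most the empirical second moment divided by $n+1$.

One may also replace the holdout sample by any density estimate with

$$\mathbb E\Big[\|\hat p_0-p_0\|_2^2+\Big\{\int(1+x^2)|\hat p_0-p_0|\Big\}^2\Big]\le C/n.$$

This is the condition to check for a parametric fit outside the window. No independence between $\hat P_0$ and $\hat P_1$ is required.

**Compactness.** The set of $(a_j,d_j,g_j)_j$ arising in $\mathcal C$ is compact, with $\varphi_{g_j}$ converging in $L^1$. Indeed, tightness gives a subsequence on which $\varphi_{g_j}$ converges locally uniformly, and (C1) gives $\int_{|t|>R}|\varphi_{g_j}|\le CR^{1/2-\alpha}$. The densities then converge uniformly and, by Scheffé's lemma, in $L^1$. All the conditions pass to the limit.

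Next, $\varphi_T(0)=\tau>0$, and $|t\varphi_T(t)|=|\rho-\varphi_m(t)|$ is positive for $t\neq0$ and tends to $\rho$. By compactness,

$$|\varphi_T(t)|\ge \frac{c}{1+|t|},\qquad |\kappa(t)|\le C(1+|t|)|\varphi_g(t)|. \tag{7}$$

Hence $H$ is continuous and grows at most linearly. Along a convergent sequence of parameters, $\kappa/(1+|t|)$ converges in $L^1$, so $H$ converges locally uniformly.

### A.2 Two lemmas

Fix a notch structure. Call $(T^\circ,G^\circ)$ *compatible* if $T^\circ$ is bounded and vanishes outside $[0,L]$, $G^\circ$ is continuous on $\mathbb R$ with at most linear growth, and $G^\circ*T-G*T^\circ$ is constant.

**Lemma 1.** *Assume (N). If $(T^\circ,G^\circ)$ is compatible and $T^\circ=a\{G^\circ(d)-G^\circ\}\mathbf 1_{[0,d]}$, then $T^\circ$ is a multiple of $T$.*

*Proof.* Put $V=G-G(d)+T/a$ and $V^\circ=G^\circ-G^\circ(d)+T^\circ/a$. Both vanish on $[0,d]$. The function $V^\circ*T-V*T^\circ$ is constant by compatibility. It vanishes at $d$, so it is zero.

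Let $V_-,V_-^\circ$ be the restrictions to $(-\infty,0)$. Only these restrictions contribute to the convolutions at $x<d$, and their contributions vanish at $x\ge d$. Therefore

$$V_-^\circ*T=V_-*T^\circ\quad\text{on }\mathbb R.$$

Write $\mathcal Lf(z)=\int e^{zx}f(x)\,dx$. Fubini's theorem gives $z\mathcal LT=-aA$ on $\mathbb C$, and $z\mathcal LV_-=-B$ for $\operatorname{Re}z>0$. The meromorphic function $h=\mathcal LT^\circ/\mathcal LT$ thus satisfies

$$h=-\frac{z\,\mathcal LT^\circ}{aA}\ \text{ on }\mathbb C,\qquad h=-\frac{z\,\mathcal LV_-^\circ}{B}\ \text{ for }\operatorname{Re}z>0 .$$

It has no pole with $\operatorname{Re}z\le0$, because there $\operatorname{Re}A(z)>0$ for $z\ne0$, and $\mathcal LT(0)>0$. A pole with $\operatorname{Re}z>0$ would be a common zero of $A$ and $B$. So $h$ is entire.

Let $|z|\to\infty$ and apply the Riemann–Lebesgue lemma, which holds uniformly in the following half-planes. In $\operatorname{Re}z\le1$, we have $A\to G(d)$ and $\mathcal LT^\circ\to0$. In $\operatorname{Re}z\ge1$, we have $B\to G(d)$ and $\mathcal LV_-^\circ\to0$. Thus $h(z)=o(|z|)$, and $h$ is constant by Liouville's theorem. ∎

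**Lemma 2.** *Let $T_j,T_k,T_j',T_k'$ come from notch structures or candidates, with $T_j*T_k'=T_k*T_j'$. If $(d_j,e_j)\ne(d_k,e_k)$, then $d_j'=d_j$ and $d_k'=d_k$.*

*Proof.* Since $\partial T=\rho\delta_0-m$, differentiating twice gives

$$(\rho_j\delta_0-m_j)*(\rho_k'\delta_0-m_k')=(\rho_k\delta_0-m_k)*(\rho_j'\delta_0-m_j').$$

The atoms give $\rho_j\rho_k'=\rho_k\rho_j'$. With $f=m/\rho$, the remaining parts give

$$f_j+f_k'-f_j*f_k'=f_k+f_j'-f_k*f_j'\quad\text{a.e.}$$

The convolutions are continuous. Each $f$ is continuous on $(0,\infty)$ except for a drop of size $e>0$ at its reach. Comparing jumps,

$$e_j\delta_{d_j}-e_k\delta_{d_k}=e_j'\delta_{d_j'}-e_k'\delta_{d_k'}.$$

If $d_j\ne d_k$, match the positive and negative atoms. If $d_j=d_k$, the left side is a single nonzero atom, which forces $d_j'=d_k'=d_j$. ∎

### A.3 Proof of Theorem 1

Equivalence gives $\varphi_\nu\varphi_g=\varphi_{\nu'}\varphi_{g'}$ and $\varphi_\nu\varphi_T=\varphi_{\nu'}\varphi_{T'}$. Hence $\varphi_\nu(\varphi_g\varphi_{T'}-\varphi_{g'}\varphi_T)=0$. Since $\varphi_\nu\neq0$ on a dense set, we obtain the *cross relation*

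$$g*T'=g'*T.$$

Both sides are continuous, so it holds at every point.

We also note that if $T'$ is a multiple of $T$, then the structures coincide. Indeed, (2) gives $T'=T$. As $\varphi_T$ has no real zero, (2) gives $\nu'=\nu$ and the cross relation gives $g'=g$. Finally, $m'=m$ gives $q'=q$.

**(a)** Let $I$ be the integral of $g(x)g'(x')$ over the triangle $\{x\le d,\ x'\le d,\ x+x'>d\}$. Integrating in either order,

$$I=\int_0^dg(u)\{G'(d)-G'(d-u)\}\,du=\int_0^dg'(u)\{G(d)-G(d-u)\}\,du .$$

By Fubini's theorem and the hypothesis,

$$\begin{aligned}(g'*T)(d)&=\int_0^Lq(u)g(u)\{G'(d)-G'(d-u)\}\,du\ \le\ aI\\&\le\int_0^Lq'(u)g'(u)\{G(d)-G(d-u)\}\,du=(g*T')(d).\end{aligned} \tag{8}$$

The two ends are equal. The weights multiplying $q$ and $q'$ are strictly positive on $(0,L]$. Therefore $q=a\mathbf 1_{(0,d]}=q'$ almost everywhere. Two notch curves sharing $a$ or $d$ are ordered, which gives the last claim.

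**(b)** By the cross relation, $(T',G')$ is compatible. Lemma 1 shows that $T'$ is a multiple of $T$.

If the density of planned spending is nonincreasing above $K$, then $g$ is nondecreasing on $(-\infty,0]$. Integration by parts gives

$$zB(z)=G(d)z+\int_{-\infty}^0(1-e^{zx})\,dg(x).$$

The measure $dg$ is positive, nonzero and atomless. So the right side has positive real part whenever $\operatorname{Re}z\ge0$ and $z\ne0$. Also $B(0)>0$, and $B\to G(d)$ at infinity. Hence $\inf_{\operatorname{Re}z\ge0}|B(z)|>0$, which implies (N).

**(c)** Here $g$ is strictly increasing on $(-\infty,L]$. Put $f=m/\rho$, $U=\sum_{k\ge0}f^{*k}$ and $\Gamma=\rho^{-1}U*g$. The renewal measure $U$ gives uniformly bounded mass to unit intervals, and $\sum_{k\ge0} g(L-k)<\infty$. So $\Gamma$ is finite, continuous and strictly increasing on $(-\infty,L]$.

Differentiating the cross relation gives $\rho(g'-f*g')=\rho'g-m'*g$. Convolve this with $\sum_{k<N}f^{*k}$. The left side becomes $\rho(g'-f^{*N}*g')$. As $N\to\infty$, the term $f^{*N}*g'$ tends to zero in $L^1(-\infty,L)$, because a random walk with positive steps drifts to $+\infty$. Using continuity, we obtain

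$$g'(s)=\int_0^L\{\Gamma(s)-\Gamma(s-u)\}\,q'(u)g'(u)\,du,\qquad 0\le s\le L .$$

The same equation holds without primes.

If $q\le q'$, let $c$ be the minimum of $g'/g$ on $[0,L]$, attained at $s_0$. Then

$$0=\int_0^L\{\Gamma(s_0)-\Gamma(s_0-u)\}\,(q'g'-c\,qg)(u)\,du .$$

The first factor is positive and the second is nonnegative. Hence $m'=cm$, and $T'$ is a multiple of $T$. If $q\ge q'$, use the maximum of $g'/g$ instead. ∎

### A.4 Proofs of Proposition 1 and Theorem 3

For Proposition 1, let $t_d(x)=2d^{-2}(d-x)\mathbf 1_{[0,d]}(x)$. Let $b$ be a bounded, continuous, positive density equal to a constant $b_0$ on $[-L,L]$. Take

$$g=b*t_d,\quad\nu=t_{d'},\qquad g'=b*t_{d'},\quad\nu'=t_d .$$

Both $g$ and $g'$ equal $b_0$ on $[0,L]$, so $\Delta=d/2$ and $\Delta'=d'/2$. Both structures have $P_0=b*t_d*t_{d'}$ and $D=\frac12b_0\,ad^2\,t_d*t_{d'}$. ∎

For Theorem 3, consider an equivalent family with common friction $\nu'$. From $\nu*T_j=\nu'*T_j'$ for all $j$, the argument opening A.3 gives $T_j*T_k'=T_k*T_j'$.

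Every $j$ has a partner $k$ with $(d_k,e_k)\ne(d_j,e_j)$. Lemma 2 gives $d_j'=d_j$, and Theorem 1(a) then gives $a_j'=a_j$. If one subgroup satisfies (N), Theorem 1(b) gives $\nu'=\nu$. Finally, $\nu*g_j=\nu*g_j'$ gives $g_j'=g_j$. ∎

### A.5 Stability

Let $Q$ be the criterion (5)–(6) computed from the true distributions, so that $Q(\theta)=0$ at the true parameter $\theta$. Define

$$\sigma(\theta')=\sum_j\Big(|a_j'-a_j|+|d_j'-d_j|+|G_j'-G_j|_{d_j'}\Big).$$

In each subgroup, for $0\le s\le\min(d,d')$,

$$\begin{aligned}(T'-T)(s)={}&(a'-a)\{G'(d')-G'(s)\}+a\{G(d')-G(d)\}\\&+a\{(G'-G)(d')-(G'-G)(s)\}.\end{aligned} \tag{9}$$

Between $d$ and $d'$, we have $|T'-T|\le C|d'-d|$. Therefore

$$|\rho'-\rho|+\|T'-T\|_1\le C\sigma(\theta'). \tag{10}$$

**Lemma 3.** *There is $C$ such that $\sigma(\theta')\le C\,Q(\theta')$ for every member of $\mathcal C$ and every candidate.*

*Proof.* We first record an identity. For bounded $T^\circ$ vanishing outside $[0,L]$, put $G^\circ=\mathcal HT^\circ$. This pair is compatible, because $G^\circ*T$ and $G*T^\circ$ both differ from $H*T*T^\circ$ by constants. Differentiation gives $\rho G^\circ-m*G^\circ=g*T^\circ$, and both sides are continuous. At the point $d$ this reads

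$$a\int_0^dg(d-s)\{G^\circ(d)-G^\circ(s)\}\,ds=\int_0^Lg(d-s)T^\circ(s)\,ds. \tag{11}$$

Suppose the lemma fails. Then there is a sequence of true parameters and candidates, indexed by $l$, with $\sigma_l>0$ and $Q_l/\sigma_l\to0$. Since $\sigma_l$ is bounded, $Q_l\to0$. By compactness, we may assume that the true parameters converge to $\theta$ and the candidates to $\theta'$. By (C2), the population version of (6) is at least

$$c\sum_{j<k}\int_{-1}^1|\varphi_{T_j}\varphi_{T_k'}-\varphi_{T_k}\varphi_{T_j'}|. \tag{12}$$

*Step 1: the limits agree.* In the limit, $G_j'=\mathcal H_jT_j'$ on $[0,L]$ and $\int T_j'=\int T_j$. The transforms in (12) are entire, so also $T_j*T_k'=T_k*T_j'$.

In regimes (II) and (III), Lemma 2 gives $d_j'=d_j$. In regime (I), $a'=a$. In every regime, $q_j$ and $q_j'$ are therefore ordered. Apply (11) with $T^\circ=T'$ in each subgroup. Its left side is $aI$, with $I$ as in A.3, so

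$$\int_0^L(q'-q)(u)\,g'(u)\{G(d)-G(d-u)\}\,du=0 .$$

Thus $q_j'=q_j$. Lemma 1 and $\int T_1'=\int T_1$ give $T_1'=T_1$. The relation $T_1*T_j'=T_j*T_1'$ then gives $T_j'=T_j$. Hence $G_j'=G_j$ on $[0,L]$, and $\theta'=\theta$.

*Step 2: linearization.* Suppress $j$, and let $u_l=(T_l'-T_l)/\sigma_l$. By (10), $u_l$ is bounded in $L^1$. By the definition of $Q$,

$$(G_l'-G_l)/\sigma_l=\mathcal H_lu_l+R_l,\qquad |R_l|_{d_l'}\to0 .$$

The kernels $H_l$ converge locally uniformly. So the functions $\mathcal H_lu_l$ are bounded and equicontinuous on $[0,L]$. Along a subsequence they converge uniformly to some $\dot G$, while $(a_l'-a_l)/\sigma_l\to\dot a$ and $(d_l'-d_l)/\sigma_l\to\dot d$. By (9) and Step 1, $u_l$ converges in $L^1$ to

$$\dot T=\big[\dot a\{G(d)-G\}+a\,g(d)\,\dot d+a\{\dot G(d)-\dot G\}\big]\mathbf 1_{[0,d]}. \tag{13}$$

Passing to the limit in $Q_l/\sigma_l$ and in the definition of $\sigma_l$ gives

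$$\dot G_j=\mathcal H_j\dot T_j,\qquad\int\dot T_j=0,\qquad T_j*\dot T_k=T_k*\dot T_j,$$

$$\sum_j\big(|\dot a_j|+|\dot d_j|+|\dot G_j|_{d_j}\big)=1. \tag{14}$$

*Step 3: contradiction.* Differentiating the convolution identity gives

$$\rho_j\dot T_k-m_j*\dot T_k=\rho_k\dot T_j-m_k*\dot T_j.$$

The convolutions are continuous. Comparing jumps on $(0,\infty)$ by means of (13), we find $e_j\dot d_j\delta_{d_j}=e_k\dot d_k\delta_{d_k}$.

In regime (II), each $j$ has a partner with a different reach, so $\dot d_j=0$. In regime (III), the $\dot d_j$ are equal while the $e_j$ are not, so again $\dot d_j=0$. In regime (I), $\dot a=0$.

Substituting (13) into (11) gives, in each subgroup,

$$\dot a\int_0^dg(d-s)\{G(d)-G(s)\}\,ds+\dot d\,a\,g(d)G(d)=0.$$

Both coefficients are positive, so $\dot a_j=\dot d_j=0$ in every regime. Lemma 1 now shows that $\dot T_1$ is a multiple of $T_1$. Its integral is zero, so $\dot T_1=0$. The convolution identity gives $\dot T_j=0$, and hence $\dot G_j=0$, for all $j$. This contradicts (14). ∎

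### A.6 Upper bounds in Theorems 2 and 4

All bounds are uniform over $\mathcal C$. Fix a subgroup and let

$$v=\frac{\hat\varphi_D-\varphi_D}{\varphi_D}=\frac{\zeta_0-\zeta_1}{it\,\varphi_D}.$$

By (C2) and (7), $|\varphi_D(t)|\ge c(1+|t|)^{-\beta-1}$. On any unit interval, $\sup|f|^2\le2\int(|f|^2+|\partial f|^2)$. Together with (C5) and $\zeta_0(0)=\zeta_1(0)=0$, this gives

$$\mathbb E\sup_{|t|\le1}|v|^2\le \frac Cn,\qquad \mathbb E\sup_{1\le|t|\le\lambda}|v|^2\le\frac{C\lambda^{2\beta+1}}n=C\lambda^{1-2\alpha}\to0 .$$

So the event $\Omega=\{\sup_{|t|\le\lambda}|v|\le1/2\}$ has probability tending to one. On $\Omega$, for $|t|\le\lambda$,

$$\hat\kappa-\kappa=\frac{\zeta_0}{\varphi_D}-\Big(\kappa+\frac{\zeta_0}{\varphi_D}\Big)\frac v{1+v}. \tag{15}$$

In particular, $\int_{-1}^1|\hat\kappa-\kappa|=O_P(n^{-1/2})$. For the remaining frequencies, define

$$W(x)=\frac1{2\pi}\int_{|t|>1}\frac{\hat\kappa(t)-\kappa(t)}{t^2}\,e^{-itx}\,dt .$$

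Apply the second bound of (C5) to the first term of (15), and bound all other terms in absolute value. For $k=0,1$ and every $x$,

$$\begin{aligned}\mathbb E\big[\mathbf 1_\Omega|\partial^kW(x)|\big]\le C\Big\{&\int_\lambda^\infty|\varphi_g|\,t^{k-1}dt+n^{-1/2}\Big(\int_1^\lambda t^{2\beta+2k-2}dt\Big)^{1/2}\\&+n^{-1/2}\int_1^\lambda|\varphi_g|\,t^{\beta+k-1}dt+n^{-1}\int_1^\lambda t^{2\beta+k-1}dt\Big\}.\end{aligned}$$

By Cauchy–Schwarz, (C1) and $n^{1/2}=\lambda^{\alpha+\beta}$, each of the first three terms is $O(\lambda^kr_n)$. The last is $O(\lambda^{k-2\alpha})$, which is smaller because $\alpha>1/2$.

To evaluate $W$ at an estimated reach without losing a logarithm, use

$$|W(d')|\le|W(d)|+(|d'-d|+r_n)\,\chi,\qquad \chi=\int_0^L\frac{|\partial W(x)|}{|x-d|+r_n}\,dx .$$

Here $\mathbb E[\mathbf 1_\Omega\chi]\le C\lambda r_n\log(1/r_n)\to0$.

For any candidate, $\varphi_{T'}(t)/(it)=\{\rho'-\varphi_{m'}(t)\}/t^2$. The frequencies $|t|>1$ therefore contribute

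$$(\rho'W-m'*W)(0)-(\rho'W-m'*W)(s)$$

to $(\hat{\mathcal H}-\mathcal H)T'(s)$. Since $m'$ is uniformly bounded,

$$\big|(\hat{\mathcal H}-\mathcal H)T'\big|_{d'}\le C\Big\{|W(0)|+|W(d')|+\int_{-L}^L|W|+\int_{-1}^1|\hat\kappa-\kappa|\Big\}.$$

The errors in $\hat\tau$ and in (6) are $O_P(n^{-1/2})$. Hence there are $\xi_n=O_P(r_n)$ and $\chi_n=o_P(1)$ such that, on $\Omega$ and for all candidates simultaneously,

$$|Q_n(\theta')-Q(\theta')|\le\xi_n+\chi_n\,\sigma(\theta').$$

The true parameter is a candidate, so $Q_n(\hat\theta)\le\xi_n+1/n$. Lemma 3 gives

$$\sigma(\hat\theta)\le C\{2\xi_n+1/n+\chi_n\,\sigma(\hat\theta)\}.$$

Thus $\sigma(\hat\theta)=O_P(r_n)$. The stated bounds follow from (10), since $\rho$ and $\hat\rho$ are bounded away from zero.

For the Gaussian-type frictions of Section 3.4, the stated cutoff gives $|\varphi_\nu|^{-1}\le Mn^{1/4}$ on $[-\lambda,\lambda]$. Every stochastic term above is then at most $n^{-1/4}$ times a power of $\log n$, and the tail term remains $O(\lambda^kr_n)$. Lemma 3 used the lower bound on $|\varphi_\nu|$ only on $[-1,1]$. So the same proof applies. ∎

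### A.7 Lower bounds in Theorems 2 and 4

**The base model.** Let $b\ge0$ be smooth, even and compactly supported, with $b*b>0$ on $[-L,L]$. The Bessel kernel of order $\beta$ is the positive integrable function with Fourier transform $(1+t^2)^{-\beta/2}$. Let $\nu$ have density proportional to its product with $b*b$. Then $\varphi_\nu$ is proportional to the convolution of $(1+t^2)^{-\beta/2}$ with $|\varphi_b|^2$. Since $\varphi_b$ decays rapidly, $\varphi_\nu(t)\asymp(1+|t|)^{-\beta}$. This friction is used under all hypotheses.

Take the $g_j$ to be unit-variance normal densities with distinct positive means. Fix the $a_j$, and choose $d_j\in(0,L)$ in accordance with the regime. By the proof of Theorem 1(b), $\inf|B|>0$ on the right half-plane. So (C1)–(C4) hold with slack when $M$ is large.

Choose $\psi\in C_c^\infty(1,2)$ with integral one and vanishing moments of orders $1,\dots,\lceil\beta\rceil$. Put $\psi_\pm(x)=\lambda\psi(\pm\lambda x)$ and $\eta=c_0r_n$, where $c_0$ is small. Note that $\eta\lambda\to0$.

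**Alternative for $\rho$ and $\Delta$.** In the subgroup of interest, keep $(a,d)$ and set $g'=g+\eta(\psi_+-\psi_-)$. Then $\rho'=\rho+a\eta$ and $\tau'=\tau$, so $|\Delta'-\Delta|\asymp\eta$. The laws of $X$ and $(1-Z)X$ change by

$$\eta(\psi_+-\psi_-)\qquad\text{and}\qquad\eta\{(1-a)\psi_++a\delta_0-\psi_-\}.$$

**Alternative for $d$.** Set $d'=d+\eta$, $w=g\mathbf 1_{(d,d']}$ and $g'=g+w*(\psi_+-\psi_-)$. In regime (III), do this in every subgroup. For large $n$, $w*\psi_+$ is supported to the right of $d'$, and $w*\psi_-$ is supported in $(0,d)$. Hence $\rho'=\rho$, and the two laws change by

$$w*(\psi_+-\psi_-)\qquad\text{and}\qquad w*\{\psi_+-(1-a)\psi_--a\delta_0\}.$$

**The alternatives belong to $\mathcal C$.** In both cases $g'-g$ has integral zero, is supported in a fixed compact set and tends to zero uniformly. Its Sobolev norm of order $\alpha$ is at most $C\eta\lambda^{\alpha+1/2}=Cc_0$. The function $B$ changes by $o(1)$ uniformly on the right half-plane, and each $e_j$ changes by $o(1)$. So (C1)–(C4) hold for large $n$.

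**They cannot be distinguished from the base model.** Each of the four displayed changes has Fourier transform bounded by $C\eta|1-\varphi_\psi(t/\lambda)|$. After convolution with $\nu$, its squared $L^2$ norm is at most

$$C\eta^2\int|t|^{-2\beta}|1-\varphi_\psi(t/\lambda)|^2\,dt\le C\eta^2\lambda^{1-2\beta}=Cc_0^2/n .$$

The integral converges at zero because of the vanishing moments, and at infinity because $\beta>1/2$.

These changes are supported in a fixed compact set. On that set, the base densities of $P_0$ and $P_1$ are bounded below, since both dominate the continuous positive function $\nu*(g\mathbf 1_{\mathbb R\setminus[0,d]})$. Each observation therefore contributes a $\chi^2$ divergence of at most $Cc_0^2/n$.

For small $c_0$, the joint laws of all the observations are within total variation distance $1/2$. Under one of the two hypotheses, any estimator then misses by at least half the parameter separation with probability at least $1/4$. The separation is of order $r_n$. ∎
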